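\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\oo}{\Omega}
\newcommand{\p}{\partial}
\newcommand{\D}{\mathrm D}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\CC}{\mathcal C}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}

\begin{document}
\title{Shape Derivatives of the Time-dependent Navier--Stokes Flow\\
from One Energy Estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
This paper gives a short proof of the theorem of Gao, Ma and Zhuang that a
two-dimensional time-dependent Navier--Stokes flow has a Piola material
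derivative with respect to its domain. We compare the perturbed flow with a
first order trial field, using the energy estimate that proves uniqueness.
The comparison needs no implicit function theorem, no compactness and no
preliminary Lipschitz bound. It gives the derivative in the strong topology,
and the initial and boundary data need not be compatible. The shape derivative
and the shape gradients of the tracking and vorticity functionals are then
deduced.

\medskip\noindent\textbf{Keywords.}
shape gradient; material derivative; Piola transform; energy estimate;
Navier--Stokes equations.

\medskip\noindent\textbf{AMS subject classifications.} 35Q30, 49Q12, 49K40.

\section{Introduction}

Gradient methods for designing a body in an unsteady viscous flow rely on a
formula for the change of the cost under a small deformation of the body. The
usual derivation of this formula requires the flow to be differentiable with
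respect to its domain.

The general theory is presented in \cite{HP,SZ}. For scalar parabolic
equations the classical implicit function theorem is enough (see \cite{LLN}).
That argument does not carry over directly to incompressible flow. Transport
to a fixed domain puts a variable matrix in front of the time derivative. This
matrix does not preserve solenoidal fields, which are the only test functions
for the time derivative of a weak solution.

Gao, Ma and Zhuang \cite{GMZ} obtain a weak Piola material derivative (their
main result, Theorem 3.2) from Zol\'esio's weak implicit function theorem. One
hypothesis of that theorem is the Lipschitz dependence of the state on the
domain, for which they refer to work of Dziri. They go on to derive the shape
derivative and two shape gradients (their Theorems 3.3--3.5). The proof
closest to ours is due to Soko\l owski and Stebel \cite{SS}, who treat
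power-law fluids, including Newtonian ones, in $C^{2,1}$ domains with
compatible data. They prove convergence of the perturbed flows by compactness,
then Lipschitz estimates, and then identify the derivative. Fischer,
Lindemann, Ulbrich and Ulbrich \cite{FLUU} develop a framework beyond the
implicit function theorem to handle deformations of low regularity, which are
not considered here. The method of \cite{IKP} differentiates the cost without
producing a derivative of the state.

Our proof consists of one comparison. Let $u$ be the state and $u^s$ the
perturbed state, transported back. The energy estimate bounds the distance
from $u^s$ to any trial field by the defect of that field in the equation.
For the trial field $u+s\zeta$, with $\zeta$ smooth in time, it gives
\[
\limsup_{s\downarrow0}\Big\|\frac{u^s-u}{s}-\zeta\Big\|
\le C\,\norm{\text{defect of $\zeta$ in the linearized equation}}.
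\]
The right side can be made arbitrarily small, so the difference quotients
converge. The variable matrix is differentiated only where it multiplies
$\p_tu$ or $\p_t\zeta$. Thus, as in \cite{SS}, extra regularity is needed only
for the unperturbed flow. We need just $\p_tu\in L^1(0,T;L^2)$, and we derive
this from the same energy estimate.

The ingredients are classical. The estimate is that of Lions and Prodi
\cite{LP}, and the pattern of stability, consistency and density is that of
Lax and Richtmyer \cite{LR}. Lemma \ref{lem:time} uses a dilation of time, as
in \cite{Ang}, and Widman's hole filling \cite{Wid}. For the differentiation
of transported data compare \cite[Ch.~5]{HP}. The adjoint computation is the
usual one and follows \cite{GMZ}.

Section 2 states the problem and proves the energy estimate. Section 3 proves
the main theorem and then derives the shape derivative and the gradients.
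Remarks \ref{rem:formula} and \ref{rem:target} record two corrections to the
statements of \cite{GMZ}.

\section{Preliminaries and statement of the problem}

\subsection{The velocity method and notation}

Let $D\subset\R^2$ be a bounded Lipschitz domain and $S\subset D$ a compact
body. The fluid domain $\oo=D\setminus S$ is piecewise $C^1$ or Lipschitz, and
$Q=\oo\times(0,T)$. The main theorem uses only two properties of $\oo$: the
set $\R^2\setminus\oo$ has finitely many components, and Hardy's inequality
\begin{equation}\label{hardy}
\norm{\psi/d}\le C\norm{\nabla\psi},\qquad \psi\in H^1_0(\oo),\quad
d=\operatorname{dist}(\cdot,\p\oo),
\end{equation}
holds (see \cite{Nec}, and \cite{Anc} if cusps are allowed). Here and below
$\norm\cdot$ and $(\cdot,\cdot)$ are the spatial $L^2$ norm and product. We
write $\D w$ for the Jacobian matrix, $(a\otimes b)_{ij}=a_ib_j$,
$a^\perp=(-a_2,a_1)$ and $\curl w=\p_1w_2-\p_2w_1$.

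For an open set $O\subset D$, let $\CC(O)$ be the smooth solenoidal fields
with compact support in $O$. Its closures in $L^2$ and $H^1_0$ are $H(O)$ and
$U(O)$, the latter normed by $\norm{\D w}$. Their elements are extended by
zero. For Lipschitz $O$ these are the spaces $H(\dv,O)$ and $H^1_0(\dv,O)$ of
\cite{GMZ}; see \cite[Ch.~I, \S1]{Tem}. Put
\begin{gather*}
X=C([0,T];H)\cap L^2(0,T;U),\qquad Y=L^1(0,T;H)+L^2(0,T;U'),\\
W=\{z\in L^2(0,T;U):\p_tz\in L^2(0,T;U')\}\subset X.
\end{gather*}
The same letters are used on subintervals of $[0,T]$. Ladyzhenskaya's
inequality $\norm w_{L^4}^2\le C\norm w\norm{\D w}$ on $H^1_0$ embeds $X$ in
space-time $L^4$, with a universal constant. If $e\in X$ and $\p_te\in Y$,
mollification in time gives
$\frac{\mathrm d}{\mathrm dt}\norm e^2=2\langle\p_te,e\rangle$.

Let $V(s)$, $0\le s\le\varepsilon$, be compactly supported fields on $\R^2$,
continuous in $s$ for the $C^2$ norm and tangent to $\p D$. This is the class
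$\mathrm E^2$ of \cite{GMZ}; second derivatives of $V$ occur in the statement
of the main theorem. The flow $T_s$ of $V$ maps $D$ onto itself and is $C^1$
in $s$ with values in $C^2$. Set $\oo_s=T_s(\oo)$ and
\[
j_s=\det\D T_s,\qquad B_s=j_s^{-1}\D T_s,\qquad
A_s=j_s(\D T_s)^{-1}(\D T_s)^{-\top}.
\]
All derivatives in $s$ are taken at $s=0^+$, and $V$ stands for $V(0)$. The
matrices $B_s$ and $A_s$ are differentiable in $C^1(\overline D)$, with
\[
B'=\D V-(\dv V)\mathrm I,\qquad A'=(\dv V)\mathrm I-\D V-\D V^\top .
\]
For $g\in H^k(D)$, $k=1,2$, we have
$g\circ T_s-g=\int_0^s(\D g\,V(\sigma))\circ T_\sigma\dd\sigma$, and the
integrand is continuous in $H^{k-1}(D)$. Hence
\begin{equation}\label{transport}
\norm{g\circ T_s-g}\le Cs\norm{\D g},\qquad
\frac{g\circ T_s-g}{s}\to\D g\,V\quad\text{in }H^{k-1}(D).
\end{equation}

\subsection{The shape optimization problem}

For a viscosity $\alpha>0$, the state equations are
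\begin{equation}\label{ns}
\begin{cases}
\p_ty-\alpha\Delta y+\D y\,y+\nabla p=f,\quad \dv y=0&\text{in }Q,\\
y=y_\infty\text{ on }\p D,\quad y=0\text{ on }\p S,\quad y(0)=y_0,
\end{cases}
\end{equation}
and the costs are
\[
J_1(\oo)=\frac12\int_Q|y-y_d|^2,\qquad
J_2(\oo)=\frac\alpha2\int_Q|\curl y|^2 .
\]
As in \cite{GMZ}, the datum $y_\infty\in H^{3/2}(\p D)^2$ enters through a
fixed solenoidal lifting $h$ that vanishes on $S$. We assume throughout that
\begin{equation}\label{data}
f\in H^1(0,T;L^2(D)^2),\qquad y_0\in H^1(D)^2,\qquad
h\in H^2(D)^2,\quad \dv h=0.
\end{equation}
This includes the data (2.10)--(2.12) of \cite{GMZ}. Put $u_0=y_0-h$.

On the domain $\oo_s$, a \emph{trial field} is a field $\zeta\in X$ with
$\p_t\zeta\in Y$. With $\xi=\zeta+h$, its \emph{defect}
$R(\zeta)=(R_1,R_2)\in Y\times H$ is defined by
\begin{equation}\label{defect}
\begin{aligned}
\langle R_1,w\rangle&=\langle\p_t\zeta,w\rangle
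 +(\alpha\D\xi-\xi\otimes\xi,\D w)-(f,w),&& w\in U(\oo_s),\\
(R_2,w)&=(\zeta(0)-u_0,w),&& w\in H(\oo_s).
\end{aligned}
\end{equation}
The weak solution $u_s$ is the trial field with $R(u_s)=0$. This is the
formulation (3.4)--(3.5) of \cite{GMZ}, where $u_s$ is called $\tilde y_s$. In
particular $u_s(0)$ is the projection of $u_0$ onto $H(\oo_s)$. We write
$y_s=u_s+h$, and simply $u$ and $y$ for the solutions on $\oo$.

We quote the following textbook facts, each of which concerns a fixed domain.

\begin{theorem}[{\cite[Ch.~I, \S2; Ch.~III, \S\S1, 3]{Tem}, \cite[Ch.~1]{LM}}]
\label{thm:known}\leavevmode
\begin{enumerate}
\item[(a)] The weak solution $u_s$ exists, is unique and belongs to $W$.
\item[(b)] The Stokes map $z\mapsto(\p_tz+\alpha(\D z,\D\,\cdot),z(0))$ is an
isomorphism of $W$ onto $L^2(0,T;U')\times H$. The space
$C^\infty([0,T];U)$ is dense in $W$.
\item[(c)] Let $\oo$ be $C^2$. The stationary Stokes problem with zero
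boundary values maps $L^r$ forces boundedly to $W^{2,r}$ velocities,
$1<r<\infty$. The evolution problem maps data in $L^2(Q)^2\times U$ boundedly
into
\[
Z=H^1(0,T;H)\cap C([0,T];U)\cap L^2(0,T;H^2).
\]
\end{enumerate}
The bounds for the Stokes evolution in $X$ and in $Z$ are uniform over
subintervals of $[0,T]$.
\end{theorem}

In (a), the lifting only adds a force and linear terms of lower order, which
do not affect the Galerkin proof in \cite{Tem}.

\subsection{The energy estimate}

\begin{lemma}\label{lem:energy}
Let $0<\tau\le T$. Every trial field $\zeta$ on $\oo_s\times(0,\tau)$
satisfies
\[
\norm{u_s-\zeta}_X\le C\norm{R(\zeta)}_{Y\times H},
\]
where $C$ depends only on $\alpha$ and an upper bound for
$\int_0^\tau\norm{\D(\zeta+h)}^2\dd t$.
\end{lemma}

\begin{proof}
Let $e=\zeta-u_s$ and $\xi=\zeta+h$. Split $R_1=\rho_1+\rho_2$ with
$\rho_1\in L^1(H)$ and $\rho_2\in L^2(U')$. Since $e$ and $y_s$ are
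solenoidal,
\[
(\xi\otimes\xi-y_s\otimes y_s,\D e)=(\xi\otimes e+e\otimes y_s,\D e)
=-(\D\xi\,e,e),
\]
whose modulus is at most $C\norm{\D\xi}\norm e\norm{\D e}$. Subtracting the
equations and testing with $e$ gives
\[
\frac{\mathrm d}{\mathrm dt}\norm e^2+\alpha\norm{\D e}^2
\le C\norm{\D\xi}^2\norm e^2+C\norm{\rho_2}_{U'}^2+2\norm{\rho_1}\norm e .
\]
By Gronwall's lemma,
$\norm e_X^2\le C(\norm{R_2}^2+\norm{\rho_2}_{L^2(U')}^2
+\norm{\rho_1}_{L^1(H)}\norm e_X)$. Young's inequality finishes the proof.
\end{proof}

Theorem 2.1 of \cite{GMZ} quotes the regularity
$\p_tu\in L^\infty(0,T;H)\cap L^2(0,T;U)$, and a reader who grants it can skip
the next lemma. However, that regularity forces $u(0)\in U$, which the
hypotheses on the data do not guarantee. We therefore prove the weaker
property that we use.

\begin{lemma}\label{lem:time}
Under \eqref{data}, $\p_tu\in L^1(0,T;H)$.
\end{lemma}

\begin{proof}
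\emph{Step 1.} Put $\mu(\tau)=\tau^{1/2}+\norm u_{L^2(0,\tau;U)}$. The
equation gives $\norm{\p_tu}_{U'}\le C(1+\norm{\D u})$. For
$\frac12\le\lambda<1$, the trial field $u(\lambda t)$ has $R_2=0$ and
\[
R_1(t)=(\lambda-1)(\p_tu)(\lambda t)+f(\lambda t)-f(t),\qquad
\norm{R_1}_{L^2(0,\tau;U')}\le C(1-\lambda)\mu(\tau),
\]
where we used $f(t)-f(\lambda t)=t\int_\lambda^1(\p_tf)(\sigma t)\dd\sigma$.
Lemma \ref{lem:energy} gives
$\norm{u(\tau)-u(\lambda\tau)}\le C(1-\lambda)\mu(\tau)$. So $u$ is locally
Lipschitz from $(0,T]$ to $H$, and $\norm{\p_tu(\tau)}\le C\mu(\tau)/\tau$
almost everywhere.

Step 2 provides $\gamma>0$ and, for small $\delta$, fields
$\varphi_\delta\in U$ with
\begin{equation}\label{approx}
\norm{u(0)-\varphi_\delta}\le C\delta^\gamma,\qquad
\norm{\D\varphi_\delta}\le C/\delta .
\end{equation}
Apply Lemma \ref{lem:energy} on $(0,\tau)$ to the time-independent trial field
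$\varphi_\delta$, with $\delta=\tau^{1/8}$. Its constant is uniform because
$\tau\delta^{-2}$ is bounded. We obtain
$\mu(\tau)\le C(\delta^\gamma+\tau^{1/2}\delta^{-2})
=C(\tau^{\gamma/8}+\tau^{1/4})$, so $\mu(\tau)/\tau$ is integrable.

\emph{Step 2.} A field in $\CC(\oo)$ has a stream function that is constant
near each component of $\R^2\setminus\oo$. Hence
$\nabla^\perp C_c^\infty(\oo)$ has finite codimension in $\CC(\oo)$. Taking
closures, we may write $u(0)=\nabla^\perp\psi+\varphi$ with
$\psi\in H^1_0(\oo)$ and $\varphi\in\CC(\oo)$. Since $u(0)-u_0$ is orthogonal
to $H$, we have $\Delta\psi=\curl(u_0-\varphi)\in L^2(\oo)$.

Choose a smooth $0\le\kappa\le1$ with $\kappa=1$ for $d\le\delta$, $\kappa=0$
for $d\ge2\delta$, and $|\D^k\kappa|\le C\delta^{-k}$ for $k=1,2$. Set
$\varphi_\delta=\nabla^\perp((1-\kappa)\psi)+\varphi$. The function
$(1-\kappa)\psi$ has compact support, so \eqref{hardy} gives
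\[
\norm{\D^2((1-\kappa)\psi)}=\norm{\Delta((1-\kappa)\psi)}\le C/\delta .
\]
This proves $\varphi_\delta\in U$ and the second bound in \eqref{approx}. For
the first, let $m(\delta)=\int_{d<\delta}\psi^2/d^2$. Integration by parts
gives
\begin{equation}\label{hole}
\norm{u(0)-\varphi_\delta}^2=\norm{\nabla(\kappa\psi)}^2
=-(\Delta\psi,\kappa^2\psi)+\norm{\psi\nabla\kappa}^2
\le C\big(\delta+m(2\delta)-m(\delta)\big).
\end{equation}
By \eqref{hardy}, $m(\delta)\le C\norm{\nabla(\kappa\psi)}^2$. Therefore
$m(\delta)\le\vartheta\,(m(2\delta)+\delta)$ for a fixed $\vartheta<1$. Choose
$0<\gamma\le\frac12$ with $4^\gamma\vartheta<1$. Iteration gives
$m(\delta)\le C\delta^{2\gamma}$, and \eqref{hole} yields the first bound.
\end{proof}

\section{State derivative approach}

We first differentiate the transported state. The shape derivative and the
gradients are then consequences. From now on the function spaces refer to
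$\oo$ unless another domain is shown.

\subsection{Piola material derivative}

Define $\Psi_sw=(B_sw)\circ T_s^{-1}$ and $Lw=\D w\,V-B'w$.

\begin{lemma}\label{lem:piola}
The Piola transform $\Psi_s$ is an isomorphism of $H(\oo)$ onto $H(\oo_s)$ and
of $U(\oo)$ onto $U(\oo_s)$. It and its inverse are bounded uniformly in $s$.
For $w\in H^1(D)^2$,
\begin{equation}\label{lie}
\norm{\Psi_sw-w}\le Cs\norm w_{H^1},\qquad
\frac{\Psi_sw-w}{s}\to-Lw\quad\text{in }L^2(D).
\end{equation}
\end{lemma}

\begin{proof}
The uniform bounds follow from the chain rule. A change of variables gives
$(\Psi_sw,\nabla\chi)=(w,\nabla(\chi\circ T_s))$. So $\Psi_s$ maps $\CC(\oo)$
to solenoidal $C^1$ fields with compact support in $\oo_s$, and these lie in
$U(\oo_s)$ by mollification. The same applies to $\Psi_s^{-1}$, which is the
Piola transform of $T_s^{-1}$. Finally, \eqref{lie} follows from
\eqref{transport} and $\Psi_sw-w=(B_sw-w\circ T_s)\circ T_s^{-1}$.
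\end{proof}

Let $u^s=\Psi_s^{-1}u_s$. For $\zeta\in X$ with $\p_t\zeta\in L^1(0,T;H)$, the
field $\Psi_s\zeta$ is a trial field on $\oo_s$. Testing its defect with
$\Psi_sw$ defines $E_s(\zeta)=(E_{s,1},E_{s,2})\in Y\times H$. With
$\xi=\zeta+\Psi_s^{-1}h$, a change of variables in \eqref{defect} gives
\begin{equation}\label{Es}
\begin{aligned}
\langle E_{s,1},w\rangle&=(A_s^{-1}\p_t\zeta,w)
+\big(\alpha\D(B_s\xi)A_s-(B_s\xi)\otimes\xi,\ \D(B_sw)\big)-(f,\Psi_sw),\\
(E_{s,2},w)&=\big(A_s^{-1}\zeta(0)-\D T_s^\top(u_0\circ T_s),\ w\big).
\end{aligned}
\end{equation}
The linearization of $E_0$ at $u$ is
\[
\Lambda z=\big(\p_tz+c(z,\cdot),\ z(0)\big),\qquad
c(z,w)=(\alpha\D z-z\otimes y-y\otimes z,\ \D w).
\]

\begin{lemma}\label{lem:linear}
$\Lambda$ is an isomorphism of $W$ onto $L^2(0,T;U')\times H$. The image of
$C^\infty([0,T];U)$ under $\Lambda$ is dense in $Y\times H$.
\end{lemma}

\begin{proof}
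On a time interval $I$, $\Lambda$ differs from the Stokes map by an operator
from $X$ to $L^2(I;U')$ of norm at most $C\norm y_{L^4(\oo\times I)}$. Divide
$[0,T]$ into finitely many intervals on which this norm is small, and solve
successively by a Neumann series. The second claim follows from Theorem
\ref{thm:known}(b), since $L^2(0,T;U')$ is dense in $Y$.
\end{proof}

The following is the main theorem.

\begin{theorem}\label{thm:main}
Let $\oo$ be piecewise $C^1$ or Lipschitz, and assume \eqref{data}. Then the
\textbf{Piola material derivative}
\[
z=\lim_{s\downarrow0}\frac{u^s-u}{s}
\]
exists in the norm of $C([0,T];H)\cap L^2(0,T;U)$. It is the unique $z\in X$
with $\p_tz\in Y$ that satisfies
\begin{equation}\label{material}
\Lambda z+\dot E=0,\qquad \dot E:=\p_sE_s(u)\big|_{s=0}.
\end{equation}
Explicitly, for all $w\in U$ and almost every $t$,
\begin{align}
\langle\p_tz,w\rangle+c(z,w)={}&(A'\p_tu,w)-c(Lh,w)-(f,Lw)
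-\big(\alpha\D y-y\otimes y,\ \D(B'w)\big)\notag\\
&-\big(\alpha\D(B'y)+\alpha\D y\,A'-(B'y)\otimes y,\ \D w\big),
\label{material1}\\
(z(0),w)={}&\big(A'u(0)+\D u_0\,V+\D V^\top u_0,\ w\big).\label{material2}
\end{align}
\end{theorem}

\begin{proof}
\emph{Step 1: the defect of $u+s\zeta$.} Fix $\zeta\in C^\infty([0,T];U)$. We
check that each term of $E_s(u+s\zeta)$ in \eqref{Es} is differentiable in
$s$.
\begin{itemize}
\item The term $A_s^{-1}(\p_tu+s\p_t\zeta)$ is differentiable in
$L^1(0,T;L^2)$, by Lemma \ref{lem:time}.
\item By \eqref{transport}, $\xi=u+s\zeta+B_s^{-1}(h\circ T_s)$ has derivative
$\zeta+Lh$ in $L^2(0,T;H^1)\cap L^4(Q)$. The middle term of $E_{s,1}$ is a sum
of bounded multilinear expressions in $\xi$, $A_s$ and $B_s$, with values in
$L^2(0,T;U')$. So the product rule applies.
\item By \eqref{lie}, the functionals $w\mapsto s^{-1}(g,\Psi_sw-w)$ have
$U'$ norm at most $C\norm g$ and tend pointwise to $-(g,Lw)$. For $g\in H^1$
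they converge in norm, by \eqref{transport} and the identity
$(g,\Psi_sw)=(\D T_s^\top(g\circ T_s),w)$. By density they converge in norm
for all $g\in L^2$. Taking $g=f(t)$ and using dominated convergence, we see
that the force term is differentiable in $L^2(0,T;U')$.
\item $E_{s,2}$ is differentiable in $H$, by \eqref{transport}.
\end{itemize}
The case $\zeta=0$ shows that $\dot E$ exists, and that $-\dot E$ is given by
the right sides of \eqref{material1} and \eqref{material2}. The terms
containing $\zeta$ add up to $\Lambda\zeta$. Since $E_0(u)=0$,
\[
E_s(u+s\zeta)=s(\Lambda\zeta+\dot E)+o(s)\qquad\text{in }Y\times H .
\]

\emph{Step 2: comparison.} Apply Lemma \ref{lem:energy} on $\oo_s$ to the
trial field $\Psi_s(u+s\zeta)$. By Lemma \ref{lem:piola},
$\norm{u^s-u-s\zeta}_X\le C\norm{E_s(u+s\zeta)}_{Y\times H}$. Here $C$ is
independent of $s$ and $\zeta$ as long as $s\norm\zeta_X\le1$. Hence
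\begin{equation}\label{key}
\limsup_{s\downarrow0}\Big\|\frac{u^s-u}{s}-\zeta\Big\|_X
\le C\norm{\Lambda\zeta+\dot E}_{Y\times H}.
\end{equation}

\emph{Step 3: conclusion.} By Lemma \ref{lem:linear}, choose
$\zeta_n\in C^\infty([0,T];U)$ for which the right side of \eqref{key}, call
it $\epsilon_n$, tends to zero. Then
$\norm{\zeta_n-\zeta_m}_X\le\epsilon_n+\epsilon_m$. So $\zeta_n$ converges in
$X$ to some $z$, and \eqref{key} shows that $(u^s-u)/s\to z$ in $X$. Since
$c(\zeta_n,\cdot)\to c(z,\cdot)$ in $L^2(0,T;U')$, the relation
$\Lambda\zeta_n\to-\dot E$ gives $\p_tz\in Y$ and \eqref{material}. The
difference of two solutions satisfies the homogeneous equation, so it lies in
$W$ and vanishes by Lemma \ref{lem:linear}.
\end{proof}

\begin{remark}\label{rem:formula}
Theorem 3.2 of \cite{GMZ} asserts weak convergence in $L^2(0,T;U)$. Our
equations \eqref{material} and \eqref{material2} correspond to its (3.12) and
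(3.14). Equation \eqref{material1} is the corrected form of its expansion
(3.13). As printed, that expansion counts one force term twice and differs by
a sign from formula (3.20) there. It also transports $h$ in the convective
terms, although $h$ is fixed in the perturbed problem.
\end{remark}

\subsection{Shape derivative}

In the rest of this section $\oo$ is $C^2$. Let $n$ be its outer normal, and
put $V_n=V\cdot n$, $\p_ny=\D y\,n$ and $\Sigma=\p S\times(0,T)$.

\begin{theorem}\label{thm:shape}
Under \eqref{data}, $y\in L^1(0,T;H^2(\oo))$. The \textbf{shape derivative}
$y'=\lim_{s\downarrow0}(y_s-y)/s$ exists in $L^2(D\times(0,T))$ and equals
$z-Lu$. It is the unique solution in $L^2(Q)\cap L^1(0,T;H^1(\oo))$ of
\begin{equation}\label{shape}
\begin{cases}
\p_ty'-\alpha\Delta y'+\D y'\,y+\D y\,y'+\nabla p'=0,\quad\dv y'=0
&\text{in }Q,\\
y'=-V_n\,\p_ny\text{ on }\p S,\quad y'=0\text{ on }\p D,\quad y'(0)=0.
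\end{cases}
\end{equation}
The momentum equation and the initial condition are understood as
\begin{equation}\label{shapeweak}
\int_0^T\big[-(y',\p_tw)+c(y',w)\big]\dd t=0
\qquad\text{for all }w\in Z\text{ with }w(T)=0.
\end{equation}
\end{theorem}

\begin{proof}
For almost every $t$, $u(t)$ solves a stationary Stokes problem with force
$f+\alpha\Delta h-\p_tu-\D y\,y\in L^{4/3}$. Thus
$y(t)\in W^{2,4/3}\subset L^\infty$, and the force is in fact in $L^2$.
Theorem \ref{thm:known}(c) and Agmon's inequality
$\norm y_{L^\infty}^2\le C\norm y\norm y_{H^2}$ give
$\norm y_{H^2}\le C(1+\norm{\p_tu}+\norm{\D y}^2)$. This is integrable by
Lemma \ref{lem:time}.

By Theorem \ref{thm:main} and \eqref{lie},
\[
\frac{y_s-y}{s}=\Psi_s\frac{u^s-u}{s}+\frac{\Psi_su-u}{s}\to z-Lu
\qquad\text{in }L^2(D\times(0,T)).
\]
The limit is solenoidal and lies in $L^1(0,T;H^1(\oo))$. Since $z$ and $u$
vanish on $\p\oo$, its trace is $-\D u\,V=-V_n\p_nu$. This gives the boundary
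conditions, because $V_n=0$ on $\p D$ and $\D h=0$ on $\p S$.

Let $w=\theta(t)\varphi(x)$ with $\varphi\in\CC(\oo)$, $\theta\in H^1(0,T)$
and $\theta(T)=0$. For small $s$ we have $\varphi\in\CC(\oo_s)$, so
\[
-\int_0^T\big[(u_s,\p_tw)+\alpha(y_s,\Delta w)+(y_s\otimes y_s,\D w)
+(f,w)\big]\dd t=(u_0,w(0)).
\]
Differentiating in $s$ gives \eqref{shapeweak} for this $w$. Next,
$\norm{y'}_{L^4}^2\le C\norm{y'}\norm{y'}_{H^1}$ gives
$y'\in L^{4/3}(0,T;L^4)$, and so $y'\otimes y\in L^1(0,T;L^2)$. The left side
of \eqref{shapeweak} is therefore continuous in $w$ for the norm of
$H^1(0,T;H)\cap C([0,T];U)$. The identity extends first to $\varphi\in U$, and
then to all the stated $w$ by expansion in Stokes eigenfunctions. Uniqueness
follows from Lemma \ref{lem:adjoint} below, which determines $\int_Qg\cdot y'$
for every $g\in L^2(Q)^2$.
\end{proof}

\subsection{Adjoint state and gradients of the cost functionals}

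\begin{lemma}\label{lem:adjoint}
For $g\in L^2(Q)^2$, the adjoint system
\begin{equation}\label{adjoint}
\begin{cases}
-\p_tv-\alpha\Delta v-\D v\,y+\D y^\top v+\nabla q=g,\quad\dv v=0
&\text{in }Q,\\
v=0\text{ on }\p\oo,\quad v(T)=0
\end{cases}
\end{equation}
has a unique solution $v\in Z$. Moreover $\p_ny\cdot\p_nv\in L^1(\Sigma)$, and
every solution $y'$ of \eqref{shape} in the class of Theorem \ref{thm:shape}
satisfies
\begin{equation}\label{duality}
\int_Qg\cdot y'=\alpha\int_\Sigma(\p_ny\cdot\p_nv)\,V_n .
\end{equation}
\end{lemma}

\begin{proof}
Absorbing $\nabla(y\cdot v)$ into the pressure turns the lower order terms
into $-(\D v+\D v^\top)y$. Their norm in $L^2(\oo\times I)$ is at most
$C\norm y_{L^4(\oo\times I)}\norm v_Z$. So the Neumann series of Lemma
\ref{lem:linear}, now based on Theorem \ref{thm:known}(c), gives a unique
$v\in Z$.

The trace inequality $\norm w_{L^2(\p\oo)}^2\le C\norm w\norm w_{H^1}$ gives
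$\p_ny\in L^{4/3}(0,T;L^2(\p S))$ and $\p_nv\in L^4(0,T;L^2(\p S))$. Hence
their product is integrable. Taking $w=v$ in \eqref{shapeweak} and applying
Green's formula, we get
\[
\int_Qy'\cdot\big(-\p_tv-\alpha\Delta v-(\D v+\D v^\top)y\big)
=-\alpha\int_\Sigma y'\cdot\p_nv .
\]
On $\p S$ we have $n\cdot\p_ny=\dv y=0$. Thus $y'(t)\in H$, so it is
orthogonal to the pressure gradient, and \eqref{duality} follows.
\end{proof}

We now take $h=0$ in a neighbourhood of $S$, which is achieved by cutting off
its stream function there. Then, for small $s$, $y_s$ is the solution of
\eqref{ns} in $\oo_s$, extended by zero into the body.

\begin{theorem}\label{thm:J1}
Let $y_d\in L^2(D\times(0,T))^2$, put $K=\int_0^T|y_d|^2\dd t$, and let $v$
solve \eqref{adjoint} with $g=y-y_d$. Then
\begin{equation}\label{J1}
\frac{\mathrm d}{\mathrm ds}\Big(J_1(\oo_s)-\frac12\int_{\oo_s}K\Big)
\Big|_{s=0}=\alpha\int_\Sigma(\p_ny\cdot\p_nv)\,V_n .
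\end{equation}
If $K$ is continuous or $W^{1,1}$ near $\p S$, then $J_1$ is shape
differentiable. In that case
$\mathrm dJ_1(\oo;V)=\int_\Sigma\nabla J_1\cdot V$ with
\[
\nabla J_1=\Big[\frac12|y-y_d|^2+\alpha\,\p_ny\cdot\p_nv\Big]n,
\]
where the time integral of $|y-y_d|^2=|y_d|^2$ on $\p S$ is the trace of $K$.
\end{theorem}

\begin{proof}
The quantity differentiated in \eqref{J1} equals
$\int_0^T\!\int_D(\frac12|y_s|^2-y_s\cdot y_d)$. By Theorem \ref{thm:shape}
its derivative is $\int_Q(y-y_d)\cdot y'$, and \eqref{duality} applies. For
the remaining term, Hadamard's formula \cite[\S5.2]{HP} gives
$\frac{\mathrm d}{\mathrm ds}\int_{\oo_s}K=\int_{\p S}KV_n$ when $K$ is
$W^{1,1}$ near $\p S$. The formula extends to continuous $K$ by uniform
approximation, since $\oo_s$ and $\oo$ differ by a set of area $O(s)$.
\end{proof}

\begin{remark}\label{rem:target}
Theorem 3.4 of \cite{GMZ} assumes only $y_d\in L^\infty(0,T;L^2(D)^2)$, but
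its formula uses the values of $y_d$ on $\p S$. Some condition giving them a
meaning is necessary. Indeed, let $f$, $y_0$ and $h$ vanish, and let $|y_d|$
be the indicator function of $S$. Then $J_1(\oo_s)=\frac T2|\oo_s\cap S|$,
whose derivative $\frac T2\int_{\p S}\max(V_n,0)$ is not linear in $V$.
\end{remark}

For $J_2$, the force $-\alpha\Delta y$ of the adjoint system is square
integrable when $y\in L^2(0,T;H^2)$. This is weaker than the hypothesis
$y\in L^\infty(0,T;H^2)$ of Theorem 3.3 in \cite{GMZ}, from which the gradient
of $J_2$ is derived there.

\begin{theorem}\label{thm:J2}
Suppose that $y\in L^2(0,T;H^2(\oo))$, and let $v$ solve \eqref{adjoint} with
$g=-\alpha\Delta y$. Then $J_2$ is shape differentiable, and
$\mathrm dJ_2(\oo;V)=\int_\Sigma\nabla J_2\cdot V$ with
\[
\nabla J_2=\alpha\Big[\frac12|\curl y|^2
+\p_ny\cdot\big(\p_nv-(\curl y)\,n^\perp\big)\Big]n .
\]
\end{theorem}

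\begin{proof}
Let $\omega=\curl y$. By Theorem \ref{thm:main} and \eqref{transport}, the
field $y_s\circ T_s=B_su^s+h\circ T_s$ is differentiable in
$L^2(0,T;H^1(\oo))$, with derivative $y'+\D y\,V$. Since
$(\D y_s)\circ T_s=\D(y_s\circ T_s)(\D T_s)^{-1}$, the function
$(\curl y_s)\circ T_s$ has derivative $\curl y'+V\cdot\nabla\omega$ in
$L^2(Q)$. Changing variables in $J_2(\oo_s)$ and differentiating gives
\[
\mathrm dJ_2(\oo;V)=\alpha\int_Q\omega\curl y'
+\frac\alpha2\int_Q\dv(\omega^2V).
\]
As $\nabla^\perp\omega=\Delta y$, Green's formula turns this into
\[
\mathrm dJ_2(\oo;V)=\int_Q(-\alpha\Delta y)\cdot y'
+\alpha\int_\Sigma\Big(\omega\,n^\perp\cdot y'+\frac12\omega^2V_n\Big).
\]
Now insert \eqref{duality} and $y'=-V_n\p_ny$.
\end{proof}

\section{Conclusion}

The existence of the Piola material derivative has been reduced to inequality
\eqref{key}, which is the uniqueness estimate applied to the trial field
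$u+s\zeta$. This one inequality gives both the strong convergence of the
difference quotients and the equation for their limit. The shape derivative
and the two gradients follow by a change of variables and Green's formula.
Only the vorticity gradient needs a regularity hypothesis on the state.

\end{document}
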